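\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\g}{\mathfrak g}
\newcommand{\E}{\mathcal E}

\begin{document}

\begin{center}
{\large\bf Finite volume partition functions at fixed vacuum angle\\[2pt]
and their differential Galois groups}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
At fixed topological charge, the finite volume QCD partition function is given by a determinant of Bessel functions. We show that no such formula exists at fixed vacuum angle $\theta$ for $N\ge3$ flavors. For masses outside an algebraic hypersurface, the dependence on the overall mass scale obeys an irreducible linear differential equation of order $r_N=N\binom{N-1}{\lfloor (N-1)/2\rfloor}$, or $(r_N+2^{N-1})/2$ if $\sin\theta=0$. For these masses the partition function cannot be built from algebraic functions and solutions of linear equations of lower order. The only exception is $N=3$, $\cos\theta=0$, where order four is necessary and sufficient. For equal masses the necessary order is $\lfloor (N+1)^2/4\rfloor$ at all but finitely many angles, and $(N+1)(N+3)/8$ at $\theta=0$ if $N$ is odd.
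\end{abstract}

\section{Introduction}

In a box much larger than the hadronic scale and much smaller than the pion Compton wavelength, the mass dependence of the QCD partition function is that of a group integral \cite{LS}. For $N$ flavors and vacuum angle $\theta$ it reads
\begin{equation}
Z(x,\theta)=\int_{SU(N)}dU\,\exp{\rm Re}\Big(e^{i\theta/N}\sum_k x_kU_{kk}\Big),
\qquad x_k=m_kV\Sigma>0 .
\label{Z}
\end{equation}
This is also the one-link integral of $SU(N)$ lattice gauge theory. Jackson, \c Sener and Verbaarschot \cite{JSV} found its Fourier coefficients in $\theta$,
\begin{equation}
Z_\nu(x)=C_N\,\frac{\det_{k,l}\big[x_k^{l-1}I_{\nu+l-1}(x_k)\big]}{\Delta(x^2)} ,
\label{Znu}
\end{equation}
where $\Delta$ is the Vandermonde determinant and $C_N$ is a constant. They proved (\ref{Znu}) for $\nu=0$ and conjectured it in general. Proofs for all $\nu$ can be found in \cite{Bal,SW}.

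Less is known about (\ref{Z}) itself. There is a closed formula for two flavors. For more flavors there are infinite series and integral representations \cite{BRT,ESS,LW}. Holonomic systems for group integrals of this type have been studied in \cite{ALSS}. We know of no earlier result which excludes a closed formula for (\ref{Z}). A differential equation of high order does not by itself exclude one, since products of Bessel functions also satisfy such equations. Our aim is to determine exactly how complicated the special functions in a formula for (\ref{Z}) must be.

We use Singer's notion of solvability by equations of lower order \cite{Singer}. The idea of reading a Galois group from the additive relations among critical values is due to Katz \cite{Katz}. Our exclusion of hypergeometric functions follows the strategy of Fres\'an and Jossen \cite{FJ}.

Section 2 starts from two flavors and states the results. Section 3 gives a criterion which determines the Galois group of an exponential integral over a torus. It is applied to different masses in section 4 and to degenerate masses in section 5.

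\section{The partition function for $N=2$ and the obstruction for $N\ge3$}

We fix the masses and the angle, and study the function $Z(t)=Z(tx,\theta)$. For two flavors \cite{LS},
\begin{equation}
Z(t)=\frac{2I_1(t\mu)}{t\mu},\qquad \mu^2=x_1^2+x_2^2+2x_1x_2\cos\theta .
\label{two}
\end{equation}
The formulas (\ref{Znu}) and (\ref{two}) are both made from algebraic operations and solutions of second order equations. This suggests the following measure of complexity.

All functions are taken to be meromorphic on a disc in the $t$-plane, which may be shrunk as needed. An {\em $\ell$-tower} is a finite chain of differential fields $F_0\subset F_1\subset\cdots$ with two kinds of steps. A step is either a finite algebraic extension, or it adjoins all solutions of a homogeneous linear differential equation of order at most $\ell$ with coefficients in the preceding field. The {\em level} of a function is the least $\ell\ge2$ for which it belongs to an $\ell$-tower with $F_0=\C(t)$.

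Any finite expression made from algebraic functions, exponentials, indefinite integrals, and Bessel, Whittaker or Gauss hypergeometric functions has level 2, however these are nested. In particular, (\ref{Znu}) has level 2 for every $N$.

Let $G$ be the differential Galois group of the minimal linear equation of $Z(t)$ over $\C(t)$, and let $\g$ be the derived algebra of its Lie algebra. We put
\begin{equation}
r_N=\sum_{j<N/2}\binom Nj(N-2j)=N\binom{N-1}{\lfloor (N-1)/2\rfloor}\sim 2^N\sqrt{\frac N{2\pi}} .
\label{rN}
\end{equation}

\begin{theorem}\label{main}
Let $N\ge3$. In each of the following cases the minimal equation of $Z(t)$ is irreducible of order $d$.
\begin{itemize}
\item[(a)] The angle $\theta$ is arbitrary, and $x$ lies outside an algebraic hypersurface depending on $\theta$. Here $d=r_N$ if $\sin\theta\ne0$, and $d=(r_N+2^{N-1})/2$ if $\sin\theta=0$.
\item[(b)] The masses take the values $\xi_1,\dots,\xi_h$ with given multiplicities $n_1,\dots,n_h$, and $(\xi,e^{i\theta})$ lies outside an algebraic hypersurface. Here
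\[
d=\sum_{0\le j_a\le n_a}\max\big(N-2(j_1+\dots+j_h),\,0\big).
\]
In particular, $d=\lfloor(N+1)^2/4\rfloor$ for equal masses and all but finitely many $\theta$ modulo $2\pi$.
\item[(c)] The masses are equal, $N$ is odd and $\theta=0$. Here $d=(N+1)(N+3)/8$.
\item[(d)] $N=3$, $x_1=x_2<x_3$ and $\theta=0$. Here $d=4$.
\end{itemize}
For even $N$ we have $\g=\mathfrak{sp}_d$. For odd $N$ we have $\g=\mathfrak{sl}_d$, except that $\g=\mathfrak{so}_d$ in case (a) with $\cos\theta=0$. The level of $Z(t)$ is exactly $d$, except in case (a) with $N=3$ and $\cos\theta=0$, where $d=6$ and the level is $4$.
\end{theorem}

For $N=3,4,5,6$ and generic masses, the levels at $\theta=0$ are thus $5,10,23,46$. One may still hope for a formula in terms of known special functions of higher order. The next result excludes this.

\begin{theorem}\label{library}
Fix a list consisting of all generalized hypergeometric equations and any countable set of further linear differential equations with rational function coefficients. In cases (a) and (b), for almost all values of the parameters, the level of $Z(t)$ does not decrease if $F_0$ is enlarged by finitely many solutions of equations in the list, evaluated at algebraic functions of $t$.
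\end{theorem}

\begin{corollary}\label{dets}
For $N\ge3$ and every $\theta$, the function $\Delta(x^2)Z(x,\theta)$ is not a finite sum of determinants $\det_{k,l}\psi_l(x_k)$, for any choice of functions $\psi_l$ in each term.
\end{corollary}

\section{The Galois group of exponential integrals over a torus}

Let $f$ be a Laurent polynomial on $T\cong(\C^*)^n$. We call $f$ {\em nondegenerate} if the origin is interior to its Newton polytope and, for each proper face, the sum of the terms on that face has no critical point in $T$. Integrals of $a(z,t)\,e^{tf}$ against the invariant volume form are described by the module
\[
M=\C[T][t,t^{-1}]\,\big/\,{\rm span}\{Xa+t(Xf)a\},\qquad \partial a=\partial_ta+fa ,
\]
where $X$ runs over the invariant vector fields. Let $M_0$ be the image of $\C[T][t^{-1}]$ in $M$. We quote three facts about nondegenerate $f$ from \cite{Kou,Sab,DS}.
\begin{itemize}
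\item[(i)] The number $\mu$ of critical points, counted with multiplicity, is $n!$ times the volume of the Newton polytope. The lattice $M_0$ is free of rank $\mu$ over $\C[t^{-1}]$, and $M_0/t^{-1}M_0$ is the Jacobian ring of $f$.
\item[(ii)] There is a pairing $\langle a,b\rangle\in\C[t,t^{-1}]$ on $M$, linear in $a$ and semilinear in $b$ with respect to $t\to-t$, such that
$\partial_t\langle a,b\rangle=\langle\partial a,b\rangle-\langle a,\partial b\rangle$.
On $M_0$ its leading term is the residue pairing. For simple critical points $c$ and a suitable normalization, this means
\begin{equation}
\langle a,b\rangle=t^{-n}\Big(\sum_c\frac{a(c)b(c)}{{\rm Hess}\,f(c)}+O(t^{-1})\Big),
\label{pairing}
\end{equation}
where the Hessian determinant is taken in logarithmic coordinates.
\item[(iii)] The singularity at $t=0$ is regular, and the Kashiwara--Malgrange filtration $V_\bullet$ induces the Newton filtration on $M_0$ \cite[section 4]{DS}. In particular,
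\begin{equation}
V_0\cap M_0=\C\cdot1 .
\label{V0}
\end{equation}
Here $V_0$ consists of the elements on which every solution of $M$ grows at most like a power of $\log t$ as $t\to0$.
\end{itemize}

Let $\Gamma$ be a finite group of algebraic automorphisms of the variety $T$ which preserve $f$. We call $(f,\Gamma)$ {\em regular} if $f$ is nondegenerate, its critical points are simple, and different $\Gamma$-orbits of critical points have different critical values. We assume this for the rest of the section. Let $\E$ be the set of critical values, let $d=|\E|$, and put $W=M^\Gamma\otimes\C(t)$.

\begin{lemma}\label{irred}
The differential module $W$ is irreducible of rank $d$.
\end{lemma}

The argument imitates the familiar proof that the transcendental part of a Hodge structure with a single holomorphic form is irreducible.

\begin{proof}
By (i), $M_0^\Gamma$ is free of rank $d$. Modulo $t^{-1}$ it is the space of functions on $\E$, and $\partial$ acts there as multiplication by $f$. The eigenvalues are distinct, so $M_0^\Gamma\otimes\C[[t^{-1}]]$ has a basis $e_E$, $E\in\E$, with
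\begin{equation}
\partial e_E=\big(E+O(t^{-1})\big)e_E .
\label{formal}
\end{equation}
Modulo $t^{-1}$, the vector $e_E$ is the indicator function of $E$.

Let $W_1$ be a submodule of $W$. The lines (\ref{formal}) are pairwise non-isomorphic, so the formal completion of $W_1$ is spanned by the $e_E$ with $E$ in some subset $S\subset\E$. The Laurent series $P=\langle e_E,e_{E'}\rangle$ satisfies $P'=(E-E'+O(t^{-1}))P$, and hence vanishes for $E\ne E'$. For $E=E'$ it is nonzero by (\ref{pairing}), because the Hessian is constant on an orbit. The orthogonal complement of $W_1$ is therefore a submodule which corresponds to $\E\setminus S$, and $W=W_1\oplus W_1^\perp$.

The projection $\pi$ onto $W_1$ commutes with $\partial$. Consider its matrix in a basis of $M_0^\Gamma$. It has no poles in $\C^*$, where the connection is nonsingular. It is bounded at infinity, since it is constant in the basis $e_E$. Thus $\pi$ preserves $M_0^\Gamma$. It also preserves $V_0$, because a solution composed with $\pi$ is again a solution.

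By (\ref{V0}), $\pi(1)$ is a constant. Modulo $t^{-1}$ it is the indicator function of $S$. Hence $S$ is empty or equal to $\E$.
\end{proof}

In this section $G$ and $\g$ refer to $W$, and $K$ is its Picard--Vessiot field. We use standard differential Galois theory as in \cite{vdPS}. We call a vector $\lambda\in\C^\E$ {\em admissible} if
\begin{equation}
E_1+E_2=E_3+E_4\quad\Longrightarrow\quad\lambda_{E_1}+\lambda_{E_2}=\lambda_{E_3}+\lambda_{E_4}
\label{adm}
\end{equation}
for all $E_1,\dots,E_4\in\E$.

\begin{lemma}\label{group}
If $(1,0,\dots,0)$ is admissible for some ordering of $\E$, then $\g=\mathfrak{sl}_d$.

Suppose instead that $(1,-1,0,\dots,0)$ is admissible, that $d\ge6$, and that $T$ has an involution $\kappa$ which commutes with $\Gamma$ and satisfies $f\circ\kappa=-f$. Then $\g=\mathfrak{sp}_d$ for odd $n$, and $\g=\mathfrak{so}_d$ for even $n$.
\end{lemma}

\begin{proof}
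The identity component $G^0$ contains the exponential torus at infinity. This torus is diagonal in the basis of formal solutions given by (\ref{formal}). Its characters are distinct, and they satisfy the same relations as the numbers $E$. Every $G^0$-invariant subspace is thus a coordinate subspace.

The fixed field of $G^0$ is unramified over $\C^*$, so it is generated by a root of $t$. Hence $G/G^0$ is generated by the formal monodromy, which is also diagonal. A $G^0$-invariant subspace is therefore $G$-invariant. By Lemma \ref{irred}, $G^0$ acts irreducibly. It follows that $\g$ is semisimple and irreducible, and that the center of $G^0$ consists of scalars.

We now use three theorems on an irreducible semisimple algebra $\g\subset\mathfrak{sl}_d$ \cite[Theorems 1.0--1.2]{Katz}. The first is Gabber's torus trick: if $\g$ is normalized by a diagonal group with characters $\chi_i$, it contains every traceless diagonal matrix $\lambda$ such that $\lambda_i-\lambda_j=\lambda_k-\lambda_l$ whenever $\chi_i/\chi_j=\chi_k/\chi_l$. The second says that $\g=\mathfrak{sl}_d$ if $\g$ contains ${\rm diag}(d-1,-1,\dots,-1)$. The third says that $\g$ is $\mathfrak{sl}_d$, $\mathfrak{so}_d$ or $\mathfrak{sp}_d$ if it contains ${\rm diag}(1,-1,0,\dots,0)$.

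By the torus trick, $\g$ contains the traceless part of every admissible vector. This proves the first assertion and leaves three possibilities for the second. Put $b^\kappa(z,t)=b(\kappa z,-t)$. Then $B(a,b)=\langle a,b^\kappa\rangle$ is a nondegenerate horizontal bilinear form on $W$, which excludes $\mathfrak{sl}_d$. By Schur's lemma $B$ is symmetric or antisymmetric. Since ${\rm Hess}\,f(\kappa c)=(-1)^n\,{\rm Hess}\,f(c)$, the leading term (\ref{pairing}) shows that the sign is $(-1)^n$.
\end{proof}

\begin{lemma}\label{level}
Suppose that $\g$ is simple, and let $\ell_0$ be the least dimension of a nontrivial representation of $\g$. Let $y\neq0$ be a function whose minimal equation has the module $W$. Then $y$ has level at least $\ell_0$.

Moreover, to each list as in Theorem \ref{library} there belongs a countable set $R\subset\C$, independent of $W$, with the following property. If some ratio of two nonzero differences of elements of $\E$ lies outside $R$, the same bound holds over the enlarged field $F_0$.
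\end{lemma}

\begin{proof}
Take an $\ell$-tower with $\ell<\ell_0$, and let $G_j$ be the Galois group of $KF_j/F_j$. Suppose that ${\rm Lie}\,G_j$ contains $\g$. An algebraic step does not change this Lie algebra. In a step of the other kind, $G_{j+1}$ is normal in $G_j$, and $G_j/G_{j+1}$ is a quotient of a subgroup of $GL_\ell$. If ${\rm Lie}\,G_{j+1}$ did not contain $\g$, then $\g$ would be a subquotient of $\mathfrak{gl}_\ell$. By Levi's theorem it would be a subalgebra, which is impossible. Thus every ${\rm Lie}\,G_j$ contains $\g$. It follows that $G_j$ fixes no nonzero solution, and $y\notin F_j$.

For the second part, let $K_1,\dots,K_b$ be the fields generated by the full solution spaces of the chosen equations at nonconstant algebraic arguments $u_j(t)$. Let $A$ be the algebraic closure of $\C(t)$ in $KK_1\cdots K_b$, and include $A$ in each $K_j$. The Galois group $H$ of this compositum over $A$ maps onto the simple group $\bar G=G^0/{\rm center}$. The subgroup $H_j$ fixing $K_j$ is normal, so its image is trivial or all of $\bar G$.

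If every $H_j$ maps onto $\bar G$, so does their iterated commutator, which lies in $\bigcap_jH_j$. The Lie algebra of the Galois group of $W$ over $K_1\cdots K_b$ then contains $\g$, and the first argument applies.

Otherwise some $H_j$ acts by scalars. Then ${\rm End}\,W$ belongs, over $A$, to the tensor category generated by the $j$th equation at the argument $u_j(t)$. We compare exponential parts at a place above $t=\infty$. For $E\ne E'$ this gives
\[
(E-E')\,t=Q_{EE'}(u_j(t))+O(1),
\]
where $Q_{EE'}$ is an integer combination of the exponential parts of the $j$th equation at the point $u_j(\infty)$. Every ratio of nonzero differences is therefore a ratio of leading coefficients of two such combinations.

Let $R$ be the set of all these ratios for all equations in the list. Each equation contributes countably many. The exponential parts of hypergeometric equations are rational multiples of $\zeta u^{\pm1/k}$, with $\zeta$ a root of unity, whatever the parameters. Hence $R$ is countable, and the hypothesis excludes this second alternative.
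\end{proof}

\section{The partition function for different masses}

We insert the integral representation of $I_\nu$ into each row of (\ref{Znu}) and sum over $\nu$, as in \cite{LW}. With $z_k=e^{i\phi_k}$ and normalized measure, the result is
\begin{equation}
Z(t)=\frac{C_N\,t^{-N(N-1)/2}}{\Delta(x^2)}\int_{\sum\phi_k\equiv\theta}d\phi\;\Delta(x_1z_1,\dots,x_Nz_N)\,e^{tf},
\qquad f=\frac12\sum_kx_k\Big(z_k+\frac1{z_k}\Big).
\label{torus}
\end{equation}
We regard $f$ as a Laurent polynomial on $T=\{\prod z_k=q\}$, where $q=e^{i\theta}$ and $n=N-1$. Let $\Gamma$ be generated by the permutations of flavors with equal masses and, if $q^2=1$, by the inversion $z\to1/z$.

When masses coincide, we apply l'H\^opital's rule to (\ref{torus}). After averaging over $\Gamma$, we find in all cases that $Z(t)$ is the integral of $a\,e^{tf}$ for some $a\in M^\Gamma$. Integration is a homomorphism of differential modules, and $Z\ne0$. If $(f,\Gamma)$ is regular, Lemma \ref{irred} therefore identifies $W$ with the module of the minimal equation of $Z$.

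The involution needed in Lemma \ref{group} is $\kappa z=-z$ for even $N$. For odd $N$ and $\cos\theta=0$ it is $\kappa z=-1/z$. It remains to check regularity, count orbits, and find an admissible vector.

\medskip\noindent{\em Nondegeneracy.}
For $\sigma\in\{\pm1\}^N$ we write $s(\sigma)=\sum\sigma_k$ and $x^\sigma=\prod x_k^{\sigma_k}$. A face of the Newton polytope is selected by a vector $v\ne0$ with $\sum v_k=0$. It carries the monomials $z_k^{\sigma_k}$ for which $|v_k|$ is maximal, with $\sigma_k={\rm sign}\,v_k$. If there are fewer than $N$ of them, their exponents are independent and there is no critical point. Otherwise $s(\sigma)=0$, and a critical point requires that $\sigma_kx_kz_k^{\sigma_k}$ be independent of $k$. Hence $f$ is nondegenerate provided that
\begin{equation}
q\,x^\sigma\ne(-1)^{N/2}\quad\mbox{for all $\sigma$ with }s(\sigma)=0 .
\label{nondeg}
\end{equation}
For odd $N$ this condition is empty.

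\medskip\noindent{\em Critical points.}
With a Lagrange multiplier $w$, the critical points of $f$ are given by
\begin{equation}
x_k(z_k-1/z_k)=2w,\qquad\prod_kz_k=q .
\label{crit}
\end{equation}
Thus $x_kz_k=w+\sigma_k\sqrt{w^2+x_k^2}$, and the critical value is $E=\sum\sigma_k\sqrt{w^2+x_k^2}$. For bounded masses and large $w$ we choose the square roots close to $w$. If $j$ is the number of minus signs in $\sigma$, then
\begin{equation}
q\,x^\sigma=(-1)^j(2w)^{s(\sigma)}\big(1+O(w^{-2})\big),\qquad E=s(\sigma)\,w+O(w^{-1}).
\label{large}
\end{equation}
Now allow complex $q$ and let $q\to\infty$ at fixed masses. Every solution of (\ref{crit}) has $w\to\infty$ and $s(\sigma)>0$, and each such $\sigma$ gives $s(\sigma)$ simple solutions. Their number is (\ref{rN}). By fact (i), $\mu=r_N$ whenever (\ref{nondeg}) holds.

\medskip\noindent{\em Regularity in case (a).}
Fix $\theta$. The solutions of (\ref{crit}) with $w\ne0$ are the fibers of the map $(z,w)\mapsto x$ between smooth varieties of dimension $N$. They are therefore simple for generic $x$. Solutions with $w=0$ occur only for $q^2=1$. They are the $2^{N-1}$ points of $T$ with $z_k=\pm1$. Their Hessians are proportional to $\sum z_k/x_k$, which is generically nonzero.

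On any branch of critical points we have $\partial E/\partial x_k=(z_k+1/z_k)/2$. If two branches $z,z'$ have identical critical values, this and (\ref{crit}) give $w'=\pm w$, and then $z'=z$ or $z'=1/z$. So $(f,\Gamma)$ is regular for generic $x$. For $q^2=1$ the inversion fixes precisely the points with $w=0$. The number of orbits is thus the number $d$ in Theorem \ref{main}(a).

We also remove the masses at which a combination $E_1+E_2-E_3-E_4$ of branches vanishes without vanishing identically. What remains is a nonempty Zariski open set $\mathcal U$ of complex masses. It is connected, and the relations in (\ref{adm}) do not change along paths in it. An admissible vector may therefore be constructed anywhere in $\mathcal U$. In particular, the limit of the critical values along a curve in $\mathcal U$, after a common rescaling, is admissible. So is its image under any $\Q$-linear map $\C\to\C$.

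\medskip\noindent{\em An admissible vector.}
Put
\[
p=\lfloor(N-1)/2\rfloor\ge1,\qquad m=N-2p\in\{1,2\}.
\]
Starting from generic masses, we multiply $x_1,\dots,x_p$ by $\delta$ and let $\delta\to0$. If $w$ stays bounded on a branch, so does $E$. If $w\to\infty$, then (\ref{large}) applies. For generic starting masses it excludes $s(\sigma)=0$, and it gives
\[
|E|\asymp\delta^{(\sigma_1+\dots+\sigma_p)/s(\sigma)} .
\]
Since $|s(\sigma)|\ge m$, the fastest growth is $\delta^{-p/m}$. It occurs only for $\sigma=\pm\sigma^*$, where $\sigma^*$ has its minus signs exactly on the $p$ light flavors. Each of these two patterns gives $m$ solutions, for which
\[
(2E/m)^m\sim(-1)^p\,q^{\pm1}\,x^{\sigma^*}.
\]
The vector $\lim\delta^{p/m}E$ is thus nonzero at just $2m$ critical points. Up to a common factor, its entries there are $e^{\pm i\theta}$ for odd $N$, and the four numbers $\pm e^{\pm i\theta/2}$ for even $N$.

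If $\sin\theta=0$, the inversion exchanges the two patterns. As a vector on $\E$, the limit is then proportional to $(1,0,\dots,0)$ for odd $N$ and to $(1,-1,0,\dots,0)$ for even $N$. If $N$ is odd and $\cos\theta=0$, it is proportional to $(1,-1,0,\dots,0)$. In all other cases $e^{i\theta/m}$ and $e^{-i\theta/m}$ are linearly independent over $\mathbb R$, and we map them to $1$ and $0$. This again gives $(1,0,\dots,0)$ for odd $N$ and $(1,-1,0,\dots,0)$ for even $N$. Lemma \ref{group} now yields the algebras stated in Theorem \ref{main}.

\medskip\noindent{\em The level.}
The level is at most $d$, since $Z$ satisfies an equation of that order. The smallest nontrivial representations of $\mathfrak{sl}_d$ and $\mathfrak{sp}_d$, and of $\mathfrak{so}_d$ for $d\ge7$, have dimension $d$. For these algebras Lemma \ref{level} shows that the level equals $d$.

The only remaining algebra is $\mathfrak{so}_6\cong\mathfrak{sl}_4$, which occurs for $N=3$ and $\cos\theta=0$. Lemma \ref{level} gives the lower bound 4. Here $G$ preserves $B$, so $G^0=SO_6$. Over a finite extension of $\C(t)$, the system is gauge equivalent to one with matrix in $\mathfrak{so}_6$, by the Kolchin--Kovacic reduction theorem \cite[chapter 1]{vdPS}. That system is the exterior square of a system of rank four, so the level is 4. This completes case (a).

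\medskip\noindent{\em Proof of Theorem \ref{library} in case (a).}
On the curve used above, choose a branch $E$ of fastest growth and two distinct branches $E',E''$ of slower growth. This is possible because $d\ge2m+2$. The ratio $(E'-E'')/(E-E')$ tends to zero but is not zero. It is thus a nonconstant algebraic function of the masses, and it avoids the countable set $R$ for almost all positive masses. Lemma \ref{level} applies.

\medskip\noindent{\em Proof of Corollary \ref{dets}.}
Suppose that $\Delta(x^2)Z(x,\theta)$ is a finite sum of products of functions of one variable. By linear algebra, these functions can be chosen among its own slices, obtained by fixing all masses but one. By (\ref{torus}), each slice is the integral of a holonomic function over a compact torus. It therefore satisfies a linear differential equation with polynomial coefficients \cite{Lip}. We put these finitely many equations in the list. For all distinct masses, $Z(t)$ then lies in the field generated by their solutions at the arguments $tx_k$. This contradicts Theorem \ref{library}.

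\section{The partition function for degenerate masses}

In each of the remaining cases we check regularity and exhibit an admissible vector. Lemmas \ref{irred}--\ref{level} then give Theorem \ref{main} as before.

\medskip\noindent{\em Case (b).}
The parameters are $(\xi,q)$ with $q^2\ne1$, and $\Gamma=\prod_aS_{n_a}$. Choose the $\xi_a$ algebraically independent and let $q\to\infty$. The orbit of a sign pattern is specified by the numbers $j_a$ of minus signs among the flavors of mass $\xi_a$. If $s=N-2\sum j_a$ is positive, it gives $s$ orbits of simple critical points. By (\ref{large}), their values are asymptotic to the $s$ roots of
\[
(2E/s)^s=(-1)^{\sum j_a}\,q\,\prod_a\xi_a^{\,n_a-2j_a}.
\]
All these values are distinct. So $(f,\Gamma)$ is generically regular, with the stated $d$. We define $\mathcal U$ as before.

The limit of $q^{-1/m}E$ is nonzero only for $s=m$. Up to a common factor, the nonzero limits are distinct monomials in the $\xi_a$ if $m=1$. If $m=2$, they are distinct monomials in the $\sqrt{\xi_a}$, each taken with both signs. These monomials are linearly independent over $\Q$. Mapping one of them to 1 and the others to 0 gives the required admissible vector.

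Two branches with $s=N$ grow more slowly than a branch with $s=m$. This gives a nonconstant ratio of differences, and proves Theorem \ref{library} in case (b).

\medskip\noindent{\em Case (c).}
We may take $x_k=1$. By (\ref{crit}), a critical point has $N-k$ coordinates $e^{i\phi}$ and $k$ coordinates $-e^{-i\phi}$, where $s=N-2k>0$ and $s\phi+k\pi\equiv0$ modulo $2\pi$. Since $s$ is odd, $\phi=k\pi+2\pi j/s$, and $\cos\phi\neq0$. These are $r_N$ distinct points, so all are simple. The orbits have the values
\begin{equation}
E_{s,j}=(-1)^{(N-s)/2}\,s\cos\frac{2\pi j}s,\qquad s=1,3,\dots,N,\quad 0\le j\le\frac{s-1}2 .
\label{values}
\end{equation}
There are $(N+1)(N+3)/8$ orbits. For odd $s$, the number $2\cos(2\pi j/s)$ is either 2 or an algebraic unit. An equality between two of the values (\ref{values}) therefore forces $s=s'$, and then $j=j'$. Thus $(f,\Gamma)$ is regular.

For $N=3$ the values are $3,-1,-3/2$. They satisfy no nontrivial relation of the form (\ref{adm}).

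For $N\ge5$, let $P$ be the largest prime not exceeding $N$. By Bertrand's postulate it divides no other $s\le N$. Consider an integer relation among the values (\ref{values}). The part which involves $E_{P,j}$ with $j\ge1$ lies in two cyclotomic fields of coprime conductors, so it is rational. Its $(P-1)/2$ coefficients must then be equal. In a relation $E_1+E_2=E_3+E_4$, at most two coefficients have the same nonzero sign. So for $P\ge7$ these coefficients vanish. For $N=5$ they could be nonzero only if $E_{5,1}+E_{5,2}=-5/2$ were a sum of two of the other values $5,-3,3/2,1$, and it is not. Hence the indicator function of $E_{P,1}$ is admissible.

\medskip\noindent{\em Case (d).}
Take $x=(1,1,y)$ with $y>1$. There are four critical points with $z_k=\pm1$, and two with $\phi_1=\phi_2$ and $\cos\phi_1=-1/(2y)$. These are all $r_3=6$ of them. They form four orbits, with values
\[
y+2\;>\;y-2\;>\;-y\;>\;-y-\frac1{2y}.
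\]
The successive gaps are $g_1=4$, $g_2=2y-2$ and $g_3=1/(2y)<1/2$. The only possible nontrivial relations are $g_1=g_2$, $g_2=g_3$ and $g_1=g_2+g_3$. They occur at three different points, $y=3$, $(1+\sqrt2)/2$ and $(3+2\sqrt2)/2$, and each involves only three of the values. For every $y>1$, some value therefore takes part in no nontrivial relation, and its indicator function is admissible. This completes the proof of Theorem \ref{main}.

\section{Conclusions}

In each topological sector the finite volume partition function can be written with solutions of second order equations. We have shown that, for $N\ge3$ and generic masses, the sum over sectors requires equations whose order grows like $2^N\sqrt N$, and we have found this order exactly for every vacuum angle. The determinant formula of \cite{JSV} thus has no counterpart at fixed $\theta$, and the Bessel formula (\ref{two}) stops at two flavors. Already for three flavors at $\theta=0$, order three is needed for equal masses, and order four for two equal light masses and one heavier mass.

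We have not classified the exceptional parameters, and some exclusion is necessary. For four equal masses at $\theta=0$, condition (\ref{nondeg}) fails. In terms of the $SO(6)$ angles $2\alpha_1,2\alpha_2,2\alpha_3$ one has ${\rm Re\,tr}\,U=4\cos\alpha_1\cos\alpha_2\cos\alpha_3$. Its moments are Selberg integrals, and for $x_k=1$ they sum to
\[
Z(t)={}_2F_3\big(\tfrac32,\tfrac52;\,3,4,5;\,4t^2\big).
\]
This function satisfies a hypergeometric equation of order four, whereas order six is needed at a generic angle. We do not know whether other isolated closed formulas of this kind exist.

\end{document}
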